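# A Short Proof of Logarithmic Regret for Online Semi-Infinite Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the accelerate-then-refine algorithm for online semi-infinite linear programming with $q$ nonnegative basis functions. Under a linear error bound, it is known to have $O(q\log T)$ regret and zero projected constraint violation. We give a simpler proof for the same algorithm, parameters and assumptions. The existing proof derives exponential tails for the dual prices by comparison with a reflected random walk, and then counts the requests rejected for lack of budget. We replace this with one stopping time and one potential function, analyzed by completing a square and applying Jensen's inequality. We also give a single short proof of the accompanying square-root guarantees, which removes the logarithmic factor for random permutation arrivals.

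## 1 Introduction

In online resource allocation, each request is accepted or declined on arrival, and the accepted requests must jointly respect a family of budget constraints. When the family is infinite, one cannot keep a price for every constraint. The paper *Online Semi-Infinite Linear Programming via Nonnegative Function Approximation*, cited below as [A], instead keeps prices $w\in\mathbb R^q_+$ for $q$ nonnegative basis functions. Its strongest result, Theorem 4, states that a two-stage algorithm has $O(q\log T)$ regret and never exceeds the projected budget.

The difficulty lies in the hard budget. The second stage runs stochastic gradient descent with step size $1/T$, starting near the optimal price $w^\star$. Its overspending at time $t$ is controlled by $Y_t=T\|w_t-w^\star\|$. Since the budget can run out early, a bound on the last iterate is not enough. For this reason [A] proves an exponential tail bound for every $Y_t$.

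We show that a first-moment bound at one stopping time suffices. Let $n_t$ be the number of remaining rounds, and consider
$$U_t=\sqrt{Y_t^2+\mu^2n_t^2}.$$
The usual one-step inequality for projected gradient descent shows that $U_t$ falls by at least $\mu$ per round in expectation, up to an error $O(q/n_t)$. These errors sum to $O(q\log T)$.

**Table 1:** The two analyses of the second stage.

| Task | Proof in [A] | This proof |
|---|---|---|
| Bound the prices | Separate induction (Lemma 8) | Immediate before the stopping time |
| Control $Y_t$ | Negative drift, convex-order comparison with a reflected walk, its stationary law, coupling, exponential moments (Lemmas 10 and 12) | Jensen's inequality for $U_t$ |
| Pay for the hard budget | Tail bound for each possible rejection, then summation | Pay for the rounds after stopping |
| Allow for a poor warm start | Condition on a success event throughout | Use only the mean error |

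**Contributions.** First, we prove Theorem 4 of [A] in full (Theorem 2 below, proved in Appendices B.1 and B.3–B.6). The new ingredient is Lemma 2. The only result quoted beyond elementary convexity and probability is the Azuma–Hoeffding inequality, used once in the first stage.

Second, we obtain Theorems 1–3 of [A] from one separate argument (Theorem 1 below). The random permutation regret improves from $\widetilde O(q\sqrt T)$ to $O(q\sqrt T)$, and the violation bounds improve in their dependence on $q$.

**Relation to prior work.** The algorithms and the division of regret between the two stages are those of [A]. The two-stage design appears in Gao et al. (2025). Our analysis of the first stage condenses the one in [A], whose learning step is the restart argument of Xu et al. (2017). The simplification we claim concerns the second stage. Appendix A gives further credits.

## 2 Problem Formulation

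Let $\mathcal S$ be a compact index set with a measure $\sigma$ and a budget function $d:\mathcal S\to\mathbb R_+$. In round $t$, a reward $r_t\ge0$ and a continuous function $a_t:\mathcal S\to\mathbb R_+$ are revealed, and the policy selects $x_t\in[0,1]$. The benchmark is
$$\mathrm{OPT}=\max\Big\{\sum_{t=1}^T r_tx_t:\ x\in[0,1]^T,\ \sum_{t=1}^T a_t(s)x_t\le Td(s)\ \text{ for all } s\in\mathcal S\Big\}.$$

**Definition 1 (Input models).** In the *stochastic model*, the pairs $(r_t,a_t)$ are i.i.d. In the *random permutation model*, $T$ fixed pairs arrive in uniformly random order.

The regret $\mathrm{Reg}_T$ is the supremum of $\mathbb E[\mathrm{OPT}-\text{reward collected}]$ over the inputs satisfying the stated assumptions.

Throughout, $\|\cdot\|$ is the Euclidean norm, vector inequalities are coordinatewise, and $n_t=T+1-t$. We write $\mathcal G_t$ for the history before arrival $t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$.

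## 3 The Regularized Projected Dual

Fix nonnegative functions $\Phi=(\phi_1,\dots,\phi_q)^\top$ with masses $m_j=\int\phi_j\,d\sigma\ge\underline m>0$, and put
$$c_t=\int\Phi(s)a_t(s)\,d\sigma(s),\qquad d_\Phi=\int\Phi(s)d(s)\,d\sigma(s).$$
Integrating the constraints against $\Phi$ shows that every offline feasible $x$ satisfies
$$\sum_t c_tx_t\le Td_\Phi. \tag{1}$$
The *projected violation* of a policy with executed decisions $x_t$ is
$$v_\Phi=\mathbb E\max_j\frac{\big(\sum_tc_tx_t-Td_\Phi\big)_j^+}{m_j}.$$
This equals $v(\pi,\mathcal U_\Phi)$ in [A], because a linear function on a simplex is maximized at a vertex.

**Assumption 1 (Bounded data).** For all $t$ and $j$, we have $r_t\le\overline r$, $(c_t)_j\le\overline C$ and $0<\underline D\le(d_\Phi)_j\le\overline D$.

Set
$$R=\overline r/\underline D,\qquad G_0=\sqrt q\,(\overline C+\overline D),\qquad A_0=\frac{G_0^2}{2\underline D}+G_0 .$$
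Then $\underline D$, $\|c_t\|$ and $\|d_\Phi-c_tx\|$ are at most $G_0$ for all $x\in[0,1]$. For $\rho\ge0$, the population dual objective and the sampled gradient at budget rate $b$ are
$$f(w)=d_\Phi^\top w+\mathbb E(r_t-c_t^\top w)^++\rho\|w\|^2,\qquad g_t(w;b)=b-c_t\mathbf 1\{r_t>c_t^\top w\}+2\rho w .$$

The next assumption is Assumption 4 of [A]. It is needed only for logarithmic regret.

**Assumption 2 (Linear error bound).** There are $w^\star\ge0$ and $\lambda>0$ such that $f(w)-f(w^\star)\ge\lambda\|w-w^\star\|$ for all $w\ge0$.

Define $p(b)=f(w^\star)+\langle b-d_\Phi,w^\star\rangle$. The following lemma collects the standard facts about a single arrival.

**Lemma 1 (One arrival).** *In the stochastic model, under Assumptions 1 and 2, $\|w^\star\|\le R$ and $\mathbb E[\mathrm{OPT}]\le Tp(d_\Phi)$. Let $w\ge0$ and $b$ be $\mathcal G_t$-measurable, with $\|b-d_\Phi\|\le\lambda$. Put $x=\mathbf 1\{r_t>c_t^\top w\}$ and $g=g_t(w;b)$. Then $p(b)\le\overline r$, and*
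$$\mathbb E_t\langle g,w-w^\star\rangle\ge(\lambda-\|b-d_\Phi\|)\,\|w-w^\star\|, \tag{2}$$
$$p(b)-\mathbb E_t[r_tx]\le\mathbb E_t\langle g,w\rangle-\rho\|w\|^2. \tag{3}$$

We also use nonexpansiveness of projection. If $\mathcal K$ is closed and convex, $u\in\mathcal K$ and $w'=\Pi_{\mathcal K}(w-\eta g)$, then
$$\|w'-u\|^2\le\|w-u\|^2-2\eta\langle g,w-u\rangle+\eta^2\|g\|^2. \tag{4}$$

As in [A], $O(\cdot)$ displays the dependence on $q$ and $T$. It hides $\underline m$ and the constants in the assumptions.

## 4 First-Order Algorithms under Both Input Models

Let $\psi(w)=\sum_j\psi_j(w_j)$ be differentiable on $\mathbb R^q_+$, with Bregman divergence $D_\psi$.

> **Algorithm 1: Dual mirror descent** (Algorithm 2 of [A])
>
> Set $\gamma=T^{-1/2}$ and $w_1=0$. In round $t$, execute $x_t=\mathbf 1\{r_t>c_t^\top w_t\}$ and update
> $$w_{t+1}=\arg\min_{w\ge0}\big\{\gamma\langle g_t(w_t;d_\Phi),w\rangle+D_\psi(w\|w_t)\big\}.$$

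The choice $\psi=\frac12\|\cdot\|^2$ gives Algorithm 1 of [A].

**Assumption 3 (Mirror map).** The map $\psi$ is $\kappa$-strongly convex, and all iterates satisfy $\|w_t\|_\infty\le\overline W$. Write $B_\psi=\max_j\{\psi_j'(\overline W)-\psi_j'(0)\}$.

Strong convexity in another norm changes $\kappa$ by the same norm-equivalence factor that appears in [A].

**Theorem 1 (Square-root regret).** *Let Assumption 1 hold and $0\le\rho\le T^{-1/2}$. In either input model, Algorithm 1 satisfies the following.*

*(a) Under Assumption 3, $\mathrm{Reg}_T\le O(q\sqrt T)$ and $v_\Phi\le(B_\psi+2\overline W)\sqrt T/\underline m$.*

*(b) For $\psi=\frac12\|\cdot\|^2$, without Assumption 3, $\mathrm{Reg}_T\le O(q\sqrt T)$ and $v_\Phi\le3(R\sqrt T+A_0)/\underline m=O(\sqrt T+q)$.*

## 5 Logarithmic Regret of Accelerate-Then-Refine

Let $T\ge3$ and $0<\rho\le1/T$. The parameters of [A] are
$$Z=G_0+2\rho(R+1),\qquad \delta=T^{-2},\qquad L=\max\{1,\lceil\log_2(\overline rT/\lambda)\rceil\},$$
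$$J=\Big\lceil\max\Big\{1,\frac{9Z^2}{\lambda^2},\frac{1152Z^2}{\lambda^2}\log\frac L\delta\Big\}\Big\rceil,\qquad N=LJ,\qquad H=T-N,$$
$$\alpha=\min\Big\{1,\frac1{A_0},\frac R{Z\sqrt N}\Big\},\qquad V_l=\frac{2^{1-l}\,\overline r}{\lambda},\qquad \eta_l=\frac{\lambda V_l}{3Z^2}.$$

> **Algorithm 2: Accelerate-Then-Refine** (Algorithms 3 and 4 of [A])
>
> **Decisions.** Start from $w_1=0$ and $B_1=Td_\Phi$. In every round, form the candidate $x_t=\mathbf 1\{r_t>c_t^\top w_t\}$, execute $\widetilde x_t=x_t\mathbf 1\{c_tx_t\le B_t\}$, and set $B_{t+1}=B_t-c_t\widetilde x_t$.
>
> **Accelerate ($t\le N$).** Update $w_{t+1}=[w_t-\alpha g_t(w_t;d_\Phi)]^+$. On the same arrivals, run $L$ learning epochs, starting from $\bar z_0=0$. Epoch $l$ sets $z_1=\bar z_{l-1}$ and
> $$\mathcal K_l=\{z\ge0:\ \|z\|\le R,\ \|z-\bar z_{l-1}\|\le V_l\}.$$
> For $j=1,\dots,J$ it computes
> $$z_{j+1}=\Pi_{\mathcal K_l}\big(z_j-\eta_l\,g_{(l-1)J+j}(z_j;d_\Phi)\big),$$
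> and it returns $\bar z_l=J^{-1}\sum_{j=1}^Jz_j$.
>
> **Refine ($t>N$).** Set $b=B_{N+1}/H$ and reset $w_{N+1}=\widehat w:=\bar z_L$. Update $w_{t+1}=[w_t-g_t(w_t;b)/T]^+$.

The proof in [A] imposes three conditions on the horizon, in its equation (36). We keep only
$$NG_0\le\tfrac12H\min\{\lambda,\underline D\}, \tag{5}$$
which includes $N<T$. For fixed problem parameters, (5) fails for only finitely many $T$. At those horizons the trivial regret bound $\overline rT$ is at most a constant.

**Theorem 2 (Logarithmic regret; Theorem 4 of [A]).** *In the stochastic model, under Assumptions 1 and 2 and for horizons satisfying (5), Algorithm 2 has*
$$\mathrm{Reg}_T\le O(q\log T),\qquad v_\Phi=0 .$$

The proof rests on the following inequality.

**Lemma 2 (Distance at a stopping time).** *Let $1\le s\le T$ and $\mu,G>0$. Let $(Y_t)_{s\le t\le T}$ be nonnegative, square-integrable and adapted to $(\mathcal G_t)$, and let $\tau\in\{s,\dots,T\}$ be a stopping time. If*
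$$\mathbb E_tY_{t+1}^2\le Y_t^2-2\mu Y_t+G^2\quad\text{on }\{t<\tau\},$$
*then*
$$\mathbb EY_\tau\le\mathbb EY_s+\mu\,\mathbb En_\tau+\frac{G^2}{2\mu}(1+\log T).$$

We stop the analysis when $Y_t=T\|w_t-w^\star\|$, plus a margin of constant mean, first reaches $\underline Dn_t/2$. Until then, prices are bounded and every request fits in the budget. Lemma 2 with $\mu\le\underline D/4$ gives $\mathbb EY_\tau\le\underline D\,\mathbb En_\tau/4+O(q\log T)$. Comparing the slopes $\underline D/2$ and $\underline D/4$ forces both $\mathbb EY_\tau$ and $\mathbb En_\tau$ to be $O(q\log T)$, and these two quantities control the loss of the stage.

**Remark 1.** The longer argument in [A] bounds the Refine stage alone by $O(q)$, whereas ours gives $O(q\log T)$. The theorem is unaffected, since both proofs charge $O(q\log T)$ to the Accelerate stage.

## 6 Conclusion

Once the warm start is available, logarithmic regret under a hard budget follows from the second-moment recursion of projected gradient descent. Putting the remaining time into the potential makes that recursion usable at a stopping time, so the Refine stage needs no tail bounds. As in the four theorems of [A], our feasibility guarantees concern the projected constraints.

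## References

[A] Anonymous. Online semi-infinite linear programming via nonnegative function approximation. Submission to ICLR 2027.

S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. arXiv:1410.7596, 2014.

K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19, 1967.

S. Balseiro, H. Lu, and V. Mirrokni. Dual mirror descent for online allocation problems. *ICML*, 2020.

W. Gao, D. Ge, C. Sun, C. Xue, and Y. Ye. Beyond $O(\sqrt T)$ regret: Decoupling learning and decision-making in online linear programming. arXiv:2501.02761, 2025.

A. Gupta and M. Molinaro. How the experts algorithm can help solve LPs online. arXiv:1407.5298, 2014.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14, 1982.

S. He, Y. Wei, J. Xu, and S. H. Yu. Online resource allocation without re-solving: The effectiveness of primal-dual policies. Preprint, 2025.

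L. Huang and M. J. Neely. Delay reduction via Lagrange multipliers in stochastic network optimization. *IEEE Transactions on Automatic Control*, 56, 2011.

S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research*, 37, 2012.

K. Law, N. Walton, and S. Yang. Exponential concentration in stochastic approximation. arXiv:2208.07243, 2022.

M. Li and J. Zhang. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895, 2026.

X. Li, C. Sun, and Y. Ye. Simple and fast algorithm for binary integer and online linear programming. *Mathematical Programming*, 200, 2023.

Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*, 2024.

J. Lyu. Resource-adaptive stochastic gradient descent for online linear programming without re-solving. arXiv:2609.28263, 2026.

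R. Pemantle and J. S. Rosenthal. Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. *Stochastic Processes and their Applications*, 82, 1999.

*Population gradient equilibrium under distribution drift.* arXiv:2612.17612, 2026.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

Y. Xu, Q. Lin, and T. Yang. Stochastic convex optimization: Faster local growth implies faster global convergence. *ICML*, 2017.

Y. Zong and J. Jiang. Online semi-infinite linear programming: Efficient algorithms via function approximation. arXiv:2603.16200, 2026.

## A Related Literature

**Online linear programming.** Zong & Jiang (2026) study the same semi-infinite model and obtain a two-stage logarithmic bound under a polyhedral growth condition. Gao et al. (2025) bound regret plus violation by invoking a last-iterate theorem of Liu & Zhou (2024). A bound at the final round suffices there because the budget may be exceeded. He et al. (2025), Li & Zhang (2026) and Lyu (2026) obtain constant or logarithmic regret for other algorithms under other assumptions. Stopping the analysis before the budget runs out is a standard device; see Jasin & Kumar (2012), Balseiro et al. (2020) and Lyu (2026).

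**Drift and last-iterate bounds.** Exponential tails under negative drift go back to Hajek (1982). Huang & Neely (2011) and Law et al. (2022) prove such tails near sharp minimizers, and Pemantle & Rosenthal (1999) treat increments with finitely many moments. For $\tau=T$, Lemma 2 parallels the logarithmic last-iterate bounds of Shamir & Zhang (2013) and Liu & Zhou (2024). A logarithmic bound at a fixed time under second moments also appears in arXiv:2612.17612, Appendix C.2.3, using Doob's maximal inequality. We do not know an earlier source for the stopped inequality in Lemma 2 or for its proof through $U_t$.

**Random permutation arrivals.** Comparing threshold decisions with a fixed offline solution on the unseen items is the method of Agrawal & Devanur (2014); see also Gupta & Molinaro (2014). The Euclidean price bound in Appendix B.2 follows Li et al. (2023). Theorem 1 assembles these known ideas.

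## B Omitted Proofs

### B.1 Proof of Lemma 1

Let $F(u)=f(u)+\langle b-d_\Phi,u\rangle$, so that $F(w^\star)=p(b)$. Assumption 2 gives
$$F(u)-p(b)\ge(\lambda-\|b-d_\Phi\|)\|u-w^\star\|\ge0\qquad\text{for all }u\ge0. \tag{6}$$
The vector $g$ is a subgradient at $w$ of $u\mapsto b^\top u+(r_t-c_t^\top u)^++\rho\|u\|^2$, a function whose conditional mean is $F$. Hence $\mathbb E_t\langle g,w-w^\star\rangle\ge F(w)-p(b)$, and (2) follows from (6).

Since $(r_t-c_t^\top w)^+=(r_t-c_t^\top w)x$,
$$p(b)\le F(w)=\mathbb E_t[r_tx+\langle g,w\rangle]-\rho\|w\|^2,$$
which is (3).

Taking $u=0$ in (6) gives $p(b)\le\overline r$. In particular, $\underline D\|w^\star\|\le d_\Phi^\top w^\star\le f(w^\star)\le\overline r$. Finally, (1) gives
$$\mathrm{OPT}\le Td_\Phi^\top w^\star+\sum_t(r_t-c_t^\top w^\star)^+,$$
and the right side has mean at most $Tf(w^\star)=Tp(d_\Phi)$. ∎

### B.2 Proof of Theorem 1

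Write $h_t=d_\Phi-c_tx_t$ and $g_t=h_t+2\rho w_t$.

**Step 1: Comparison with the offline solution.** We show that in both models
$$\mathbb E\Big[\mathrm{OPT}-\sum_tr_tx_t\Big]\le\mathbb E\sum_t\langle h_t,w_t\rangle+R\overline C\sqrt{qT}. \tag{7}$$
Shuffling an i.i.d. sample preserves its law. By conditioning on the unshuffled sample, it suffices to treat random permutations.

Fix an optimal offline solution before shuffling, and let $x_t^*$ be its value on the item arriving in round $t$. Then $\widehat r_t=\mathbb E_t[r_tx_t^*]$ and $\widehat c_t=\mathbb E_t[c_tx_t^*]$ are averages over a uniformly random set of $n_t$ items. Thus $\mathbb E\widehat r_t=\mathrm{OPT}/T$, and $\mathbb E\widehat c_t\le d_\Phi$ by (1). Draws without replacement are nonpositively correlated, so each coordinate of $\widehat c_t$ has variance at most $\overline C^2/(4n_t)$. With $\epsilon_t=\|\widehat c_t-\mathbb E\widehat c_t\|/\underline D$, it follows that
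$$\widehat c_t\le(1+\epsilon_t)d_\Phi,\qquad \mathbb E\epsilon_t\le\frac{\overline C\sqrt q}{2\underline D\sqrt{n_t}}.$$
The decision $x_t$ maximizes $(r_t-c_t^\top w_t)x$ over $x\in[0,1]$. Comparing it with $x_t^*/(1+\epsilon_t)$ gives
$$\mathbb E_t[(r_t-c_t^\top w_t)x_t]\ge\frac{\widehat r_t-\widehat c_t^\top w_t}{1+\epsilon_t}\ge\widehat r_t-\overline r\epsilon_t-d_\Phi^\top w_t .$$
Take expectations, sum, and use $\sum_tn_t^{-1/2}\le2\sqrt T$ to obtain (7).

**Step 2: Part (a).** Optimality of $w_{t+1}$ means that
$$\langle\gamma g_t+\nabla\psi(w_{t+1})-\nabla\psi(w_t),\,u-w_{t+1}\rangle\ge0\qquad\text{for all }u\ge0.$$
Take $u=0$. The three-point identity, strong convexity and Young's inequality give
$$\gamma\langle g_t,w_t\rangle\le D_\psi(0\|w_t)-D_\psi(0\|w_{t+1})+\frac{\gamma^2\|g_t\|^2}{2\kappa}.$$
Since $\langle h_t,w_t\rangle\le\langle g_t,w_t\rangle$ and $w_1=0$, the sum on the right of (7) is at most $q(\overline C+\overline D+2\overline W)^2\sqrt T/(2\kappa)$.

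Taking $u=w_{t+1}+e_j$ and summing gives $-\sum_t(g_t)_j\le B_\psi\sqrt T$. Hence $-\sum_t(h_t)_j\le(B_\psi+2\overline W)\sqrt T$, which proves the violation bound.

**Step 3: Part (b).** Here $0\le w_{t+1}\le[w_t-\gamma h_t]^+$, so
$$\|w_{t+1}\|^2\le\|w_t\|^2-2\gamma\langle h_t,w_t\rangle+\gamma^2G_0^2 .$$
Summing gives $\sum_t\langle h_t,w_t\rangle\le G_0^2\sqrt T/2$, and (7) yields the regret bound.

The threshold rule gives $\langle h_t,w_t\rangle\ge\underline D\|w_t\|-\overline r$. So the norm cannot increase from a value above $R+\gamma G_0^2/(2\underline D)$, and no step increases it by more than $\gamma G_0$. Therefore $\|w_t\|\le R+\gamma A_0$ for all $t$. The violation bound of Step 2 now applies with $B_\psi=\overline W=R+\gamma A_0$. ∎

### B.3 Proof of Theorem 2

Set $G=3Z$ and $\mu=\frac14\min\{\lambda,\underline D\}$. Under the hypotheses of the theorem, the two stages satisfy the following bounds.

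**Lemma 3 (Accelerate).** *We have $\|b-d_\Phi\|\le\frac12\min\{\lambda,\underline D\}$ on every path, $\mathbb E[T\|\widehat w-w^\star\|]\le1+2R$, and*
$$\mathbb E\Big[Tp(d_\Phi)-Hp(b)-\sum_{t\le N}r_t\widetilde x_t\Big]\le3RZ\sqrt N+R^2(2+A_0). \tag{8}$$

**Lemma 4 (Refine).**
$$\mathbb E\Big[Hp(b)-\sum_{t>N}r_t\widetilde x_t\Big]\le\frac{3RG^2}{\mu}(1+\log T)+\frac{G^2}2+12R(1+4R+\underline D+\overline C). \tag{9}$$

Add (8) and (9), and use $\mathbb E[\mathrm{OPT}]\le Tp(d_\Phi)$. The quantities $Z^2$, $G^2$ and $A_0$ are $O(q)$, and $N=O(q\log^2T)$. The regret is therefore at most $O(q\log T)$. The execution rule keeps $B_{T+1}\ge0$, so $v_\Phi=0$. ∎

### B.4 Proof of Lemma 2

Let $U_t=\sqrt{Y_t^2+\mu^2n_t^2}$, so that $\max\{Y_t,\mu n_t\}\le U_t\le Y_t+\mu n_t$. On $\{t<\tau\}$, since $n_{t+1}=n_t-1$,
$$\mathbb E_tU_{t+1}^2\le U_t^2-2\mu(Y_t+\mu n_t)+\mu^2+G^2\le(U_t-\mu)^2+G^2 .$$
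On this event $U_t-\mu\ge\mu n_{t+1}>0$. Jensen's inequality and the bound $\sqrt{y^2+G^2}\le y+G^2/(2y)$ for $y>0$ give
$$\mathbb E_tU_{t+1}\le U_t-\mu+\frac{G^2}{2\mu n_{t+1}} .$$
Multiply by $\mathbf 1\{t<\tau\}$, take expectations, and sum over $s\le t<T$:
$$\mathbb E[U_\tau-\mu n_\tau]\le\mathbb E[U_s-\mu n_s]+\frac{G^2}{2\mu}(1+\log T).$$
The lemma follows from $Y_\tau\le U_\tau$ and $U_s-\mu n_s\le Y_s$. ∎

### B.5 Proof of Lemma 3

**Step 1: Budget and reward.** By (5), $N\overline C\le NG_0\le T\underline D/2$, so every candidate in the first $N$ rounds is executed. Hence
$$H(b-d_\Phi)=\sum_{t\le N}(d_\Phi-c_tx_t)=\sum_{t\le N}(g_t-2\rho w_t),\qquad g_t:=g_t(w_t;d_\Phi).$$
The middle sum has norm at most $NG_0$, so (5) gives the bound on $\|b-d_\Phi\|$.

From $0\le w_{t+1}\le w_t+\alpha c_t$ we get $\|w_t\|\le NG_0\le T\underline D/2$. Thus $\|g_t\|\le G_0+\underline D\le2Z$.

By the definition of $p$, we have $Tp(d_\Phi)-Hp(b)=Np(d_\Phi)-H\langle b-d_\Phi,w^\star\rangle$. So (3) bounds the left side of (8) by
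$$\mathbb E\sum_{t\le N}\Big[\langle g_t,w_t-w^\star\rangle+\rho\big(2\langle w_t,w^\star\rangle-\|w_t\|^2\big)\Big]\le\frac{R^2}{2\alpha}+2\alpha NZ^2+\rho NR^2 .$$
Here we summed (4) with $u=w^\star$ over the updates preceding the reset, and used $2\langle w,w^\star\rangle-\|w\|^2\le\|w^\star\|^2$. Now (8) follows from $\rho N\le1$ and
$$Z\sqrt N/R\le1/\alpha\le1+A_0+Z\sqrt N/R .$$

**Step 2: Learning.** We use the Azuma–Hoeffding inequality (Azuma, 1967): a sum of $J$ martingale differences, each at most $c$ in absolute value, exceeds $y>0$ with probability at most $\exp(-y^2/(2Jc^2))$.

Assumption 2 at $w=0$ gives $\|\bar z_0-w^\star\|\le\overline r/\lambda=V_1$. Condition on a history before epoch $l$ for which $\|\bar z_{l-1}-w^\star\|\le V_l$. Then $w^\star\in\mathcal K_l$, and the gradients in this epoch have norm at most $Z$. Put
$$X_j=\langle g_{(l-1)J+j}(z_j;d_\Phi),\,z_j-w^\star\rangle,\qquad \overline X_j=\mathbb E_{(l-1)J+j}X_j .$$
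Summing (4) and using $J\ge9Z^2/\lambda^2$,
$$\sum_jX_j\le\frac{V_l^2}{2\eta_l}+\frac{J\eta_lZ^2}2\le\frac{J\lambda V_l}3 .$$
Since $|X_j|\le2ZV_l$, the martingale differences $\overline X_j-X_j$ are bounded by $4ZV_l$. Their sum exceeds $J\lambda V_l/6$ with probability at most $\exp(-J\lambda^2/(1152Z^2))\le\delta/L$. Outside that event, convexity and (2) give
$$\|\bar z_l-w^\star\|\le\frac1J\sum_j\|z_j-w^\star\|\le\frac1{J\lambda}\sum_j\overline X_j\le\frac{V_l}2=V_{l+1}.$$
A union bound over the first failing epoch gives $\|\widehat w-w^\star\|\le V_{L+1}\le1/T$ with probability at least $1-\delta$. This distance never exceeds $2R$, so $\mathbb E[T\|\widehat w-w^\star\|]\le1+2RT\delta\le1+2R$. ∎

### B.6 Proof of Lemma 4

For $t>N$, write $g_t=g_t(w_t;b)$ and $Y_t=T\|w_t-w^\star\|$. Define
$$K=Y_{N+1}+2R+\underline D+\overline C,\qquad \tau=\min\{t>N:\ Y_t+K\ge\underline Dn_t/2\}.$$
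For fixed $T$, the variables $Y_t$ and $K$ are bounded and $\mathcal G_t$-measurable. So $\tau$ is a stopping time, and $\tau\le T$ because $K\ge\underline D$ and $n_T=1$.

**Step 1: Before $\tau$, gradients are bounded and every request fits.** Let $N<t<\tau$. Then $\|w_t-w^\star\|<\underline D/2$, so $2\|w_t\|\le2R+\underline D$. With Lemma 3, this gives
$$\|g_t\|\le G_0+\underline D/2+\rho(2R+\underline D)\le G .$$
The update implies $c_i\widetilde x_i\le c_ix_i\le b+2\rho w_i+T(w_{i+1}-w_i)$. Summing over $N<i<t$ and using $B_{N+1}=Hb$,
$$B_t\ge n_tb-T(w_t-\widehat w)-2\rho\sum_{N<i<t}w_i .$$
Lemma 3 gives $b_j\ge\underline D/2$. Since $\rho T\le1$, every coordinate of $B_t$ is at least
$$\underline Dn_t/2-Y_t-Y_{N+1}-(2R+\underline D),$$
which exceeds $\overline C$ because $t<\tau$. Hence $\widetilde x_t=x_t$.

**Step 2: The loss is controlled by $Y_\tau+K$.** Apply (3) to the rounds before $\tau$, and $p(b)\le\overline r$ to the remaining $n_\tau$ rounds:
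$$\mathbb E\Big[Hp(b)-\sum_{t>N}r_t\widetilde x_t\Big]\le\mathbb E\Big[\sum_{N<t<\tau}\langle g_t,w_t\rangle+\overline rn_\tau\Big].$$
Summing (4) with $u=0$ and using $\|\widehat w\|\le R$,
$$\sum_{N<t<\tau}\langle g_t,w_t\rangle-\frac{G^2}2\le\frac T2\big(\|\widehat w\|^2-\|w_\tau\|^2\big)\le T\langle\widehat w,\widehat w-w_\tau\rangle\le R(Y_{N+1}+Y_\tau).$$
Also $Y_{N+1}\le K$, and $\overline rn_\tau\le2R(Y_\tau+K)$ by the definition of $\tau$. So the left side of (9) is at most
$$G^2/2+3RM,\qquad\text{where } M=\mathbb E[Y_\tau+K].$$

**Step 3: Bounding $M$.** For $N<t<\tau$, combine (4) at $u=w^\star$ with (2) and $\|b-d_\Phi\|\le\lambda/2$:
$$\mathbb E_tY_{t+1}^2\le Y_t^2-\lambda Y_t+G^2\le Y_t^2-2\mu Y_t+G^2 .$$
Thus Lemma 2 applies with $s=N+1$. Since $Y_{N+1}\le K$ and $\mu n_\tau\le\underline Dn_\tau/4\le(Y_\tau+K)/2$, it yields
$$M\le2\,\mathbb EK+\frac M2+\frac{G^2}{2\mu}(1+\log T).$$
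Therefore $M\le4\,\mathbb EK+G^2(1+\log T)/\mu$. Lemma 3 gives $\mathbb EK\le1+4R+\underline D+\overline C$, and substituting into Step 2 proves (9). ∎
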